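# Identifying Regulation, Selection Bias and Latent Confounders from Perturbations: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identifiability theorem of Luo et al. for the GISL algorithm says that perturbation data separate regulation, latent confounding and selection up to four types of conditional independence (CI) pattern. It also says that the presence of the last two mechanisms can be detected. This note proves the theorem from d-separation and acyclicity alone. A single rerouting argument gives the exact graphical meaning of every test. The four types then follow together, and a symmetric response reveals a hidden mechanism because it would otherwise force a directed cycle. The proof covers arbitrary DAGs and any set of perturbed genes, and it needs no theory of ancestral graphs or Markov equivalence.

## 1 Introduction

Two genes may be co-expressed because one regulates the other, because a hidden factor drives both, or because only cells with certain joint expression levels survive. Luo et al. [1] tell these explanations apart by perturbation. For each gene of a pair, their algorithm GISL tests whether perturbing it changes the marginal law of the other gene, and whether it changes the conditional law. Their main result [1, Theorem 3.7] states that the mechanisms among perturbed genes are identifiable up to four types of test outcome, and that the presence of selection and of latent confounding is identifiable.

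The argument in [1] takes the mechanisms one at a time and asks which arrangements of tails and arrowheads could imitate each. Two of its three cases rely on a dependence that is acknowledged to conflict with the theorem's assumptions. Later work [2, 3] obtains related results through maximal ancestral graphs (MAGs) and criteria for their Markov equivalence. Can both the case analysis and this machinery be avoided?

They can, because an inducing path lies entirely among the ancestors of the two genes and of the selection variables. Conditioning on the other genes in that set blocks every non-inducing path, for all four tests at once.

This note does three things. **1.** It gives an exact graphical criterion for each test, using one modification of one path. **2.** It derives all four types and both presence claims from these criteria. **3.** It makes the informal statement of [1] precise, with examples showing which stronger readings are false. The graphical ideas are classical and are credited in Appendix A. The whole proof is in Appendix B.

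## 2 Preliminaries

### 2.1 Causal model of genes, perturbations and selection

Let $\mathcal G$ be a finite DAG whose vertices are partitioned into genes $\mathcal X$, latent variables $\mathcal L$ and binary selection variables $\mathcal S$. Each variable is generated from its parents. A cell is observed only if all selection variables equal 1, an event written $\mathcal S=1$ and assumed to have positive probability in every experiment.

A hard or soft perturbation of a *target* gene $X$ replaces the mechanism of $X$ and keeps all other mechanisms, including selection. This is the model of [1, Eq. (1)], with the latent variables made explicit. As the sample size tends to infinity, the data determine the law $P^0$ of the genes in observed control cells and the corresponding law $P^X$ for each target $X$.

**Definition 2.1 (Selection pair; confounding).** Genes $X,Y$ form a *selection pair* if $X\to S\leftarrow Y$ for some $S\in\mathcal S$. Two distinct non-latent vertices $U,V$ are *confounded* if they are joined by a path $U\leftarrow\cdots\leftarrow L\to\cdots\to V$ whose interior vertices are all latent.

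When the children of latent variables are genes, the second notion is exactly the confounded pair $U\leftarrow L\to V$ of [1].

### 2.2 Open paths and inducing paths

Write $\mathrm{An}(B)$ for the set of ancestors of $B$, including $B$ itself. Paths have distinct vertices. A path is *into* an endpoint if its edge there points at that endpoint, and *out of* it otherwise. An interior vertex is a *collider* if both of its path edges point at it, and a *non-collider* otherwise.

A path is *open given $Z$* if all its colliders are in $\mathrm{An}(Z)$ and none of its non-colliders is in $Z$. Two vertices are *d-connected* given $Z$ if an open path joins them.

**Definition 2.2 (Inducing path).** A path between genes $X$ and $Y$ is *inducing* if its non-colliders are latent and its colliders belong to
$$A=\mathrm{An}(\{X,Y\}\cup\mathcal S).$$

## 3 Methodology

### 3.1 Four tests for a pair of perturbed genes

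Pool the control experiment with the experiment on $X$, and let $I_X$ record which one a cell came from. The pooled experiment is described by $\mathcal G$ with a new root $I_X$ and one new edge $I_X\to X$. Indicators of other targets can be left out, since a vertex with one neighbour is never interior to a path.

**Assumption 3.1 (Markov and faithfulness).** For each target $X$, gene $Y\ne X$ and set $B\subseteq\mathcal X\setminus\{Y\}$, the variables $I_X$ and $Y$ are dependent given $B$ and $\mathcal S=1$ if and only if they are d-connected given $B\cup\mathcal S$.

This is all that is used of the two assumptions of [1]. "Only if" is the Markov property in its usual d-separation form [8]. "If" is faithfulness, applied, as in the tests of [1], to the observed stratum $\mathcal S=1$. Independence here means that $P^0$ and $P^X$ admit a common conditional law of $Y$ given $B$, so it is a property of the observed laws.

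Fix distinct targets $X,Y$. For $W\subseteq\mathcal X\setminus\{X,Y\}$, define the bits
$$
t_X(W)=\mathbf 1\big[I_X\not\perp Y\mid W,\ \mathcal S=1\big],\qquad
h_X(W)=\mathbf 1\big[I_X\not\perp Y\mid X,\ W,\ \mathcal S=1\big].
$$
Define $t_Y(W)$ and $h_Y(W)$ by exchanging the genes. The letters stand for tail and head.

### 3.2 Correcting the pattern

Step 3 of GISL evaluates the four bits at $W=\varnothing$. Step 4 conditions on further genes to remove the dependencies that can be removed. Accordingly, the *corrected pattern* is $(t_X,h_X;\,t_Y,h_Y)$, where each bit is minimized over all $W$. The proof shows that one set $W$ attains all four minima.

### 3.3 Identifiability result

**Theorem 3.2 (Identifiability; [1, Theorem 3.7]).** *Under Assumption 3.1, the corrected pattern of any two targets $X,Y$ is determined by $P^0,P^X,P^Y$ and has the following properties.*

**(a) The four classes.** *The pattern is $(0,0;0,0)$ if and only if no inducing path joins $X$ and $Y$. Otherwise, up to exchanging $X$ and $Y$, exactly one row below applies, and the pattern in that row is equivalent to the structure beside it. A star denotes either bit.*

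| Type | Pattern | Structure |
|---|---|---|
| C (causation) | $(1,0;0,1)$ | $X\in\mathrm{An}(\{Y\}\cup\mathcal S)$ and $Y\notin\mathrm{An}(\{X\}\cup\mathcal S)$; every inducing path is out of $X$ and into $Y$ |
| C & L | $(1,1;0,1)$ | $X\in\mathrm{An}(\{Y\}\cup\mathcal S)$ and $Y\notin\mathrm{An}(\{X\}\cup\mathcal S)$; some inducing path is into both ends |
| L (confounding) | $(0,1;0,1)$ | $X\notin\mathrm{An}(\{Y\}\cup\mathcal S)$ and $Y\notin\mathrm{An}(\{X\}\cup\mathcal S)$; every inducing path is into both ends |
| S (selection) | $(1,\ast;1,\ast)$ | $X,Y\in\mathrm{An}(\mathcal S)$ |

**(b) Presence at a pair.**

- *Every selection pair $X,Y$ has $t_X=t_Y=1$. Whenever $t_X=t_Y=1$, both genes are ancestors of selection variables.*
- *Every confounded pair $X,Y$ has $h_X=h_Y=1$. Whenever $h_X=h_Y=1$, in particular in types L and C & L, at least one of the two genes is confounded with some vertex.*

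**(c) Existing or not.** *Among models whose selection, if any, includes a selection pair of targets, selection is present if and only if some pair of targets has $t_X=t_Y=1$. Among models whose confounding, if any, includes a confounded pair of targets, confounding is present if and only if some pair of targets has $h_X=h_Y=1$.*

Part (a) is the first assertion of the theorem in [1], with its equivalence classes written out. Parts (b) and (c) are the second assertion. What [1, Appendix D] argues for that assertion is that a pattern certifies a hidden mechanism, and (b) gives this with no extra hypothesis. The provisos in (c) hold automatically when all genes are perturbed and each selection variable has at least two parents, all of them genes. Section 4 shows that they cannot simply be dropped.

**Remark 3.3.** The reason for (b) is brief. If $t_X=1$, then $X$ is an ancestor of $Y$ or of a selection variable. If $h_X=1$, then $X$ is a descendant of $Y$ or is confounded. Two genes cannot be ancestors of each other, so two tails force selection and two heads force confounding.

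## 4 Examples and scope

The following examples explain the form of the statement. The proof does not depend on them.

**The selection pattern.** For $X\to S\leftarrow Y$, Remark 3.4 of [1] reports the pattern $(1,1;1,1)$ and notes that this conflicts with the assumptions. In the model, the density of $Y$ given $X=x$ among survivors is proportional to $p(y)\,P(S=1\mid x,y)$, whatever the mechanism of $X$. The pattern is therefore $(1,0;1,0)$, as also stated in [2]. Row S contains both patterns, so either one certifies selection. It also contains causation combined with selection, which [1] assigns to the same class.

**Type C under selection.** Take the edges $X\to U$, $X\to S\leftarrow U$ and $U\leftarrow L\to Y$. The path $X\to U\leftarrow L\to Y$ is inducing, $X\in\mathrm{An}(\mathcal S)$ has no parents, and $Y$ has no children. The pair has type C, although $X$ is not an ancestor of $Y$. Such imitation of causation was pointed out in [2]. The inference $X\in\mathrm{An}(Y)$ in [1, Remark 3.8] thus needs a qualification. Row C gives it whenever $X\notin\mathrm{An}(\mathcal S)$.

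**Confounding with a mediator.** The graph with paths $X\leftarrow L\to Y$ and $X\to U\to Y$ has type C & L even after correction, whereas [1, Example 2] assigns it type L. Conditioning on $U$ opens the collider $X$ on $I_X\to X\leftarrow L\to Y$.

**Mechanisms away from the targets.** Add to any model an isolated component with two unperturbed binary genes $U,V$, generated in one of three ways:

1. $U$ is a fair bit, and $V$ agrees with it with probability $2/3$.
2. $U$ and $V$ independently agree with a fair latent bit, with probabilities $3/4$ and $5/6$.
3. $U$ and $V$ are independent Bernoulli$(1/3)$ variables. A cell survives with probability $1$ if $U=V=1$, and $1/4$ otherwise.

In each case the observed genes are fair bits that agree with probability $2/3$, in every experiment. So no method can decide whether selection or confounding exists somewhere in an unrestricted graph.

## 5 Conclusion and Discussion

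The identifiability theorem reduces to two criteria. For genes joined by an inducing path, the test without $X$ detects whether $X$ is an ancestor of $Y$ or of a selection variable. The test given $X$ detects whether an inducing path enters $X$.

The result concerns population laws. There are finitely many tests, so any consistent tests recover the corrected patterns with probability tending to one. No skeleton is needed beforehand, because the zero pattern identifies the pairs without an inducing path. Nothing is claimed here about the score-based skeleton search in GISL, or about searches over fewer conditioning sets.

# Appendix

## A Related work

**Inducing paths.** Conditioning on observed ancestors, and rerouting a path along a directed path to an endpoint, both come from the classical theory of inducing paths [5, 6, 7]. Lemmas B.1 and B.2 adapt these ideas to an endpoint that is a root with one child. In that case a single rerouting suffices. Both lemmas are proved in full below.

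**Invariance under intervention.** The two kinds of test correspond to the indicator forms of the second and third rules of Pearl's calculus [9]. The connection between invariance and inducing paths into the target underlies Zhang's visible edges [10], which Chen and Mooij [4] extend to selection.

**Discovery under selection and confounding.** The closest results are [2] and [3]. The first characterizes an interventional equivalence through MAGs of augmented DAGs. The second builds one MAG per indicator, characterizes equivalence by skeletons, unshielded colliders and discriminating paths, and identifies a combined graph when every observed system variable is perturbed. Lemma 3 and Remark 2 of [3] interpret the edges of that graph, and their structural conclusions largely coincide with those in Theorem 3.2(a) and (b). The use of one indicator at a time and the general notion of confounding also appear there.

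Those conclusions are not claimed as new, and both papers address broader questions than this note does. The contribution here is a direct derivation from the four tests, with only the two genes in question perturbed and with no MAG construction or equivalence criterion.

## B Proof

Fix targets $X,Y$ and let $A=\mathrm{An}(\{X,Y\}\cup\mathcal S)$. Two elementary facts are used.

**(F1)** Every vertex of a path is an ancestor of a collider on it, or of an endpoint that the path is into. To see this, follow the arrows along the path until none leads onward. Hence the inducing paths are exactly the paths between $X$ and $Y$ that lie in $A$ and have only latent non-colliders.

**(F2)** If $X$ is a proper ancestor of a vertex of $A$, then $X\in\mathrm{An}(\{Y\}\cup\mathcal S)$, because $X$ is not a proper ancestor of itself.

**Lemma B.1 (Rerouting).** *Let $Z$ be a set of vertices of $\mathcal G$ with $Y\notin Z$. Then $I_X$ and $Y$ are d-connected given $Z$ if and only if there is a path $p$ from $X$ to $Y$, lying in $\mathrm{An}(Z\cup\{Y\})$, whose extension $I_X\to p$ has no non-collider in $Z$.*

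*Proof.* An open path from $I_X$ to $Y$ has this form by (F1).

Conversely, take such a $p$. If it lies in $\mathrm{An}(Z)$, then $I_X\to p$ is open. Otherwise let $v$ be its first vertex outside $\mathrm{An}(Z)$. Then $v\in\mathrm{An}(Y)$, so we can replace the part of $p$ from $v$ onward by a directed path from $v$ to $Y$. The new part consists of descendants of $v$, so it lies outside $\mathrm{An}(Z)$. It therefore meets neither $Z$ nor the earlier part of $p$. It contains no collider, and the earlier colliders lie in $\mathrm{An}(Z)$. The resulting path from $I_X$ is open. ∎

**Lemma B.2 (Meaning of the tests).**

1. *$t_X=1$ if and only if an inducing path exists and $X\in\mathrm{An}(\{Y\}\cup\mathcal S)$.*
2. *$h_X=1$ if and only if some inducing path is into $X$.*

*The same holds with $X$ and $Y$ exchanged, and all four minima are attained at $W^\ast=(A\cap\mathcal X)\setminus\{X,Y\}$.*

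*Proof.* We show that each graphical condition gives dependence at every $W$, and that dependence at $W^\ast$ gives the condition.

Let $p$ be an inducing path witnessing the condition. Put $Z=W\cup\mathcal S$ in case 1 and $Z=W\cup\mathcal S\cup\{X\}$ in case 2. In both cases $p$ lies in $A\subseteq\mathrm{An}(Z\cup\{Y\})$, and its non-colliders are latent, hence outside $Z$. The vertex $X$ is outside $Z$ in case 1 and is a collider on $I_X\to p$ in case 2. Lemma B.1 and Assumption 3.1 give the dependence.

Now take $W=W^\ast$, define $Z$ in the same way, and suppose the dependence holds. Let $p$ be the path from Lemma B.1. It lies in $A$, since $Z\cup\{Y\}\subseteq A$. Its non-colliders are latent, since $Z$ contains every non-latent vertex of $A\setminus\{X,Y\}$. So $p$ is inducing. In case 1, $X$ is a proper ancestor of a vertex of $Z\cup\{Y\}$, and (F2) applies. In case 2, $X\in Z$ must be a collider on $I_X\to p$, so $p$ is into $X$. ∎

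**Proof of Theorem 3.2.** The corrected pattern is a function of $P^0,P^X,P^Y$ by its definition.

**The four classes.** If there is no inducing path, all four bits vanish by Lemma B.2. Suppose there is one. Then $t_X$ records whether $X\in\mathrm{An}(\{Y\}\cup\mathcal S)$. An inducing path out of $X$ gives $X$ a child in $A$, and so forces $t_X=1$ by (F2). Thus
$$
t_X=0\ \Longrightarrow\ \text{every inducing path is into }X\ \Longrightarrow\ h_X=1,
$$
and likewise for $Y$. Up to symmetry, $(t_X,t_Y)$ has three values.

- The value $(0,0)$ gives row L.
- For $(1,0)$, every inducing path is into $Y$. We get row C & L if one of them is also into $X$, that is, if $h_X=1$. Otherwise we get row C.
- The value $(1,1)$ gives row S. Indeed, suppose $X\notin\mathrm{An}(\mathcal S)$. Then $X\in\mathrm{An}(Y)$, so $Y\notin\mathrm{An}(\mathcal S)$, so $Y\in\mathrm{An}(X)$, which is a cycle. The same argument applies to $Y$.

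These cases are exhaustive, and both the patterns and the structures are mutually exclusive. This proves (a).

**Selection.** For a selection pair, $X\to S\leftarrow Y$ is an inducing path and $X,Y\in\mathrm{An}(\mathcal S)$. Both claims about selection in (b) now follow from row S.

**Latent confounders.** A path that confounds $X$ with $Y$ is inducing and into both ends, so $h_X=h_Y=1$.

Conversely, suppose $h_X=h_Y=1$. By acyclicity and symmetry, assume $Y\notin\mathrm{An}(X)$. Take an inducing path into $X$. Let $F$ consist of $X$ and the latent vertices that reach $X$ by a directed path with latent interior. Since $Y\notin F$, the inducing path, read from $X$, steps from some $u\in F$ to some $v\notin F$.

If that edge were $v\to u$, then $v$ would be neither latent (as $v\notin F$) nor a collider. This would force $v=Y$ and $Y\in\mathrm{An}(X)$. So the edge is $u\to v$. As the path is into $X$, we have $u\ne X$, and $u$ is latent.

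Since $v\in A$, we can follow a directed path from $v$ up to its first non-latent vertex $w$, possibly $v$ itself. This path avoids $F$, for otherwise $v\in F$. Hence $X\leftarrow\cdots\leftarrow u\to\cdots\to w$ is a path with latent interior, and $X$ is confounded with $w$. This proves (b).

**Existing or not.** Under the provisos of (c), a mechanism that is present occurs at a pair of targets, and by (b) that pair shows the corresponding two bits. By (b) again, no pair shows those bits when the mechanism is absent. ∎
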